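# Bayesian Estimation and Comparison of Misspecified Models with Proportionally Many Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chib, Shin and Simoni showed that the posterior built from the exponentially tilted empirical likelihood (ETEL) is asymptotically normal even when the moment restrictions are false. Their theorem has a fixed number $d$ of restrictions, and its later extension requires $d=o(n^{1/5})$. We prove a Bernstein–von Mises theorem under misspecification for $d\le c_0n$ when the moment functions are sub-Gaussian. For bounded residuals interacted with splines we prove it for $d\le c_0n/\log n$. Both orders are optimal, and no identifiability condition on the sample likelihood is imposed. In the sub-Gaussian case, the usual posterior covariance and the selection of the least misspecified model persist for $d=o(n)$. The preference for the smaller of two tied models persists for $d=o(\sqrt{n\log n})$, and centering by a mean-zero score for $d=o(\sqrt n)$. Examples show that these three orders are also sharp.

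## 1 Introduction

This paper concerns Bayesian inference from a long list of moment restrictions $\mathbf E^P[g(X,\psi)]=0$, some of which may be false. Such lists arise from many instruments, or from a conditional restriction interacted with a basis. The parameter $\psi$ is then of low dimension, while the dimension $d$ of $g$ can be a sizable fraction of the sample size $n$.

On the frequentist side, empirical likelihood with growing $d$ has been studied by Donald, Imbens and Newey (2003) and Chen, Peng and Qin (2009). Tang, Yan and Zhao (2018) treat exponential tilting, including misspecified models. On the Bayesian side, Schennach (2005) derived the ETEL function from a nonparametric prior. Chib, Shin and Simoni (2018), hereafter CSS, proved a Bernstein–von Mises (BvM) theorem under misspecification and the consistency of model selection, both for fixed $d$. We refer to their results by the numbering of the April 2017 preprint.

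The closest result to ours is that of Chib, Shin and Simoni (2022), who let $d$ grow in conditional moment models. Their rate condition forces $d=o(n^{1/5})$ under correct specification, and they require slower growth under misspecification. Chib, Shin and Simoni (2026) refine the fixed-$d$ theory for linear instrumental variables, and Tang and Yang (2022) treat exactly identified problems. Li and Jiang (2016) and Chang, Tang and Zhu (2024) allow growing dimension for different posteriors, based on GMM and on a penalized empirical likelihood.

We show that the unmodified ETEL posterior remains normal up to the order of $d$ at which it can cease to exist. For sub-Gaussian moment functions the results are as follows.

| Conclusion under misspecification | Holds if | Can fail if |
|---|---|---|
| The posterior is asymptotically normal | $d\le c_0n$ | $d\ge n+3$ |
| The covariance is that of CSS, and the least misspecified model is selected | $d=o(n)$ | $d/n\to\kappa$, for any small $\kappa>0$ |
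| The smaller of two tied models is selected | $d=o(\sqrt{n\log n})$ | $d/\sqrt{n\log n}\to\infty$ |
| The centering is a mean-zero score | $d=o(\sqrt n)$ | $d/\sqrt n\to\kappa>0$ |

We dispense with the identifiability condition (2.17) of CSS. In exchange for uniformity in $d$, we assume more derivatives and lighter tails than they do.

The main difficulty is that the multiplier is not chosen to optimize the ETEL function. The curvature of the likelihood therefore involves derivatives of an estimated vector of dimension comparable to $n$. We control these derivatives by differentiating a leave-one-out expansion with respect to $\psi$. The undifferentiated expansion is the device of El Karoui et al. (2013), also used by Sur and Candès (2019). For splines we use the decay of inverses of band matrices (Demko, Moss and Smith, 1984), in the spirit of Huang (2003).

Section 2 gives the setting and the BvM theorems. Section 3 treats model selection, Section 4 describes two applications, and Section 5 concludes. All proofs are in the Appendix.

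## 2 Setting

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $g(x,\psi)\in\mathbb R^d$. The parameter ranges over a fixed compact rectangle $\Psi\subset\mathbb R^q$ with nonempty interior. It may include the nuisance parameters with which CSS deactivate restrictions. The law $P$, the function $g$ and the dimension $d$ may depend on $n$. Positive constants $c,C$ do not, and may change from line to line.

We write $Pf$ for an expectation, $\mathbb P_nf$ for a sample mean, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Derivatives $\partial^\alpha$ and $\nabla$ are taken in $\psi$.

### 2.1 Prior-Posterior analysis

Put $G=(1,g')'$, $G_i=G(X_i,\psi)$ and $e_0=(1,0,\dots,0)'$. The tilted probabilities are $\hat w_i/n$, where

$$
\hat w_i=e^{\hat\beta'G_i},\qquad \hat\beta(\psi)=\arg\min_b\{\mathbb P_ne^{b'G}-b'e_0\}.
$$

The ETEL function is their product,

$$
p(x_{1:n}|\psi)=n^{-n}e^{-nK_n(\psi)},\qquad K_n(\psi)=-\hat\beta'\,\mathbb P_nG .
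$$

It is set to zero if the minimum is not attained. The posterior is $\pi(\psi|x_{1:n})\propto\pi(\psi)p(x_{1:n}|\psi)$.

For the population counterparts, let $\lambda(\psi)$ minimize $Pe^{\lambda'g}$, and put

$$
\beta=(-\log Pe^{\lambda'g},\lambda')',\qquad w=e^{\beta'G},\qquad K(\psi)=-\beta'PG .
$$

Then $P[wG]=e_0$, and $K(\psi)$ is the Kullback–Leibler divergence from $P$ to the tilted law $w\,dP$. The pseudo-true value $\psi_\circ$ minimizes $K$, and we write $V=\nabla^2K(\psi_\circ)$. The model is correctly specified if $Pg(\cdot,\psi_\circ)=0$, and misspecified otherwise.

**Example 1.** Let $Y_1,Y_2$ be standard normal, $Y_3$ uniform on $\{-1,1\}$, and $Z$ standard normal in $\mathbb R^{d-3}$, all independent. For $s\in\mathbb R^2$ and $|t|<1$ let

$$
g=(Y_1-s_1,\;Y_2-s_2,\;Y_3-t,\;Z')'.
$$

Then

$$
w=e^{s_1Y_1+s_2Y_2-|s|^2/2}(1+tY_3),\qquad K=\tfrac12|s|^2-\tfrac12\log(1-t^2).
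$$

We obtain models by letting $(s,t)$ be an affine function of $\psi$.

### 2.2 Asymptotic Properties: normality

The first assumption concerns the population problem and the prior.

**Assumption 1.** (a) $g(x,\cdot)$ is four times continuously differentiable. For every $\psi\in\Psi$, the eigenvalues of $\operatorname{Var}g(X,\psi)$ are at least $c$, and $\lambda(\psi)$ exists with $|\lambda(\psi)|\le C$.

(b) The distance from $\psi_\circ$ to the boundary of $\Psi$ is at least $c$, and $K(\psi)-K(\psi_\circ)\ge c|\psi-\psi_\circ|^2$ on $\Psi$.

(c) The prior has a fixed, positive, Lipschitz density on $\Psi$.

The second allows either dense or local moment functions.

**Assumption 2.** One of the following holds for all $\psi\in\Psi$ and $|\alpha|\le4$.

(D) For every unit vector $y$, $P\exp\{(y'\partial^\alpha g)^2/C\}\le2$.

(L) There are sets $S_1,\dots,S_d$ and a function $\bar\rho\ge1$, none depending on $\psi$, such that

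$$
|\partial^\alpha g_k|\le\sqrt d\,\bar\rho\,1_{S_k},\qquad P[e^{t\bar\rho}1_{S_k}]\le C_t/d\ \text{ for all }t>0,\qquad |\lambda(\psi)|_\infty\le C/\sqrt d .
$$

The sets can be labelled by distinct points of an integer lattice of fixed dimension so that sets whose labels are more than $C$ apart are disjoint.

Fix any $\eta\in(0,1/10)$ and define

$$
r_n^2=\begin{cases}d/n&\text{under (D)},\\ d\log n/n&\text{under (L) with }\bar\rho\le C,\\ d/n^{1-\eta}&\text{under (L) in general.}\end{cases}
$$

**Theorem 2.1 (Bernstein–von Mises with many moments).** *Under Assumptions 1 and 2 there are constants $c_0,C>0$ for which the following holds whenever $r_n^2\le c_0$ for all large $n$. With probability tending to one, the ETEL function is positive on $\Psi$ and has a unique maximizer $\hat\psi$, and $\hat V=\nabla^2K_n(\hat\psi)$ is positive definite. For every $\varepsilon>0$,*

$$
\big\|\pi(\cdot|x_{1:n})-\mathcal N_{\hat\psi,(n\hat V)^{-1}}\big\|_{TV}=O_p(n^{-1/2+\varepsilon}),\qquad \|\hat V-V\|\le Cr_n+o_p(1).
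$$

*In particular, if $r_n\to0$, then*

$$
\big\|\pi(\cdot|x_{1:n})-\mathcal N_{\hat\psi,(nV)^{-1}}\big\|_{TV}\overset p\to0.\tag{2.1}
$$

Display (2.1) is the conclusion of Theorem 2.2 of CSS, in their form (2.20). The next result shows that the growth conditions for (D), and for (L) with bounded $\bar\rho$, have the right order. Parts (a) and (b) are instances of the familiar convex hull obstruction (see Tsao, 2004).

**Proposition 2.1 (Sharpness).** *(a) In Example 1 with $d\ge n+3$, the ETEL function vanishes identically, almost surely.*

*(b) There is a model satisfying Assumption 1 and (L) with bounded $\bar\rho$ whose ETEL function vanishes identically, with probability tending to one, if $2n/\log n\le d\le n$.*

*(c) In Example 1 let $s=(\psi,1)$, $t=0$ and $\Psi=[-1,1]$, so that $V=1$. If $d/n\to\kappa$ with $\kappa>0$ small, then*

$$
|\hat V-1-3e\kappa|\le C\kappa^{5/4}+o_p(1).
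$$

*Hence (2.1) fails, whatever centering is used.*

### 2.3 Asymptotic Properties: centering

To locate $\hat\psi$, define

$$
\Omega=P[wGG'],\qquad h=G'\Omega^{-1}PG,\qquad W=P[hwGG'],\qquad A=\Omega^{-1}(wG-e_0),
$$

$$
\mathfrak L=\log w+1-hw,\qquad B(\psi)=P\big[\tfrac12A'WA-(hw-1)G'A\big].\tag{2.2}
$$

Since $\Omega e_0=e_0$, we have $P[hw]=1$ and $P\mathfrak L=-K$. Thus $\nabla\mathfrak L(\cdot,\psi_\circ)$ has mean zero. The function $B$ measures the cost of estimating the multiplier. Lemma C.2 shows that $|B|+|\nabla B|\le Cd$.

**Theorem 2.2 (Centering).** *Let Assumptions 1 and 2 hold, let $r_n\to0$, and put $\Delta_n=V^{-1}\sqrt n\,\mathbb P_n\nabla\mathfrak L(\cdot,\psi_\circ)$. For every $\tau<3$,*

$$
\hat\psi-\psi_\circ=\frac{\Delta_n}{\sqrt n}-\frac{V^{-1}\nabla B(\psi_\circ)}n+o_p\Big(\frac1{\sqrt n}+\frac dn\Big)+O_p(r_n^\tau).
$$

*If $d=o(\sqrt n)$, then*

$$
\big\|\pi(\sqrt n(\psi-\psi_\circ)\in\cdot\,|x_{1:n})-\mathcal N_{\Delta_n,V^{-1}}\big\|_{TV}\overset p\to0.\tag{2.3}
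$$

The centering in (2.18) of CSS uses $\nabla\log w$ alone. Under misspecification the additional term $-\nabla(hw)$ is needed even for fixed $d$. It reflects estimation of the multiplier, which Schennach (2007, Theorem 10) accounts for in the frequentist limit.

**Corollary 2.1 (Correct specification).** *Let Assumptions 1 and 2 hold in a correctly specified model. Then $\nabla B(\psi_\circ)=0$. If $d\le n^{2/3-\varepsilon}$ for some $\varepsilon>0$, then (2.3) holds and $\sqrt n\,V^{1/2}(\hat\psi-\psi_\circ)$ is asymptotically standard normal.*

In this range the usual credible ellipsoids therefore have asymptotically correct coverage. The vanishing of $\nabla B(\psi_\circ)$ parallels the bias calculations of Newey and Smith (2004) and Schennach (2007). It does not survive misspecification.

**Example 1 (continued).** Here $B=(d-3)b+B_0$, where $B_0$ is smooth and does not depend on $d$, and

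$$
b(s,t)=1+e^{|s|^2}\big\{(|s|^2-\tfrac12)(1+t^2)+t^2\big\}.\tag{2.4}
$$

Take $s=(7/6-\psi,0)$, $t=\psi$ and $\Psi=[1/4,3/4]$. Then $\psi_\circ=1/2$, $V=29/9$, and the derivative of $b$ in $\psi$ at $\psi_\circ$ is $-\frac{26}{27}e^{4/9}$. If $d/\sqrt n\to\kappa>0$, Theorem 2.2 gives

$$
\sqrt n(\hat\psi-\psi_\circ)=\Delta_n+\tfrac{26}{87}e^{4/9}\kappa+o_p(1),
$$

so (2.3) fails.

## 3 Bayesian Model Selection

### 3.1 Marginal Likelihood

Consider a fixed number of models $M_j$, each satisfying Assumptions 1 and 2. Model $M_j$ has $q_j$ parameters and marginal likelihood

$$
m_j=\int p(x_{1:n}|\psi,M_j)\,\pi(\psi|M_j)\,d\psi .
$$

Write $K^j$ and $B^j$ for the values of $K$ and $B$ at its pseudo-true value, and let $r_n$ be the largest of the rates of the models. As in CSS, the model with the largest $m_j$ is selected.

### 3.2 Model selection consistency results

The first result concerns models at different distances from $P$.

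**Theorem 3.1.** *If $r_n\to0$, then for every $\tau<3$,*

$$
\log m_j=-n\log n-nK^j-B^j+O_p(\sqrt n+nr_n^\tau).
$$

*Hence $M_j$ is selected with probability tending to one if $\min_{\ell\ne j}(K^\ell-K^j)/(n^{-1/2}+r_n^2)\to\infty$.*

Call two models *tied* if their moment functions coincide when evaluated at the respective pseudo-true values. Restrictions of a grand model that contain the same true parameter are tied.

**Theorem 3.2.** *Let $M_j$ and $M_\ell$ be tied. Suppose that $d=o(\sqrt{n\log n})$, or that both are correctly specified and $d\le n^{2/3-\varepsilon}$. Then*

$$
\log m_j-\log m_\ell=\tfrac12(q_\ell-q_j)\log n+o_p(\log n).
$$

Under (D) and misspecification, neither growth condition can be improved in order.

**Proposition 3.1 (Sharpness).** *(a) For every small $\kappa>0$ there are two models in Example 1 with $K^2-K^1=\kappa/2$ such that, if $d/n\to\kappa$, then $M_2$ is selected with probability tending to one.*

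*(b) There are two tied, nested models in Example 1 such that, if $d/\sqrt{n\log n}\to\infty$ and $d=o(n)$, the larger is selected with probability tending to one.*

## 4 Applications

### 4.1 Regression with many instruments

Let $g=Z\rho(X,\psi)$, where $Z\in\mathbb R^d$ is a sub-Gaussian vector and the residual $\rho$ and its first four derivatives are bounded. Then (D) holds, and the instruments need not be valid.

The bound on $\lambda$ in Assumption 1 holds if $P(y'g\ge c)\ge c$ for all unit vectors $y$ and all $\psi$. Indeed, $Pe^{\lambda'g}\ge ce^{c|\lambda|}$ then exceeds its value at zero outside a bounded ball. Under the rest of Assumption 1, the posterior is asymptotically normal with up to $c_0n$ instruments.

### 4.2 Conditional moment restrictions

For the restriction $\mathbf E[\rho(X,\psi)|Z]=0$, let $g$ consist of the products of $\sqrt d\,\rho$ with tensor B-splines on uniform knots. Suppose that $Z$ has a density bounded above and below on a cube, and that $\operatorname{Var}(\rho|Z)$ is uniformly positive definite. Suppose also that $\rho$ and its first four derivatives have an envelope with bounded conditional exponential moments of every order. This allows Gaussian errors with bounded regressors.

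The supports of the splines then serve as the sets $S_k$ in (L). The bound on $|\lambda|_\infty$ holds for large $d$ if the equation $\mathbf E[e^{l'\rho}\rho\,|Z=z]=0$ has a solution $l$ that is continuous in $(z,\psi)$; see the end of Section C.2. Theorem 2.1 allows $d\le n^{1-\varepsilon}$ for every $\varepsilon>0$, and $d\le c_0n/\log n$ if the envelope is bounded.

## 5 Conclusion

The ETEL posterior of a misspecified model stays normal with a number of restrictions proportional to $n$. Its center, its covariance and its Bayes factors depart from their fixed-$d$ behavior at the distinct orders identified above. We have not determined the best constant $c_0$, and we do not claim that the exponent $2/3$ in Corollary 2.1 is sharp. The dimension of $\psi$ has been kept fixed throughout.

# Appendix

## A Proofs for Sections 2.2 and 2.3

Write $r=r_n$. Lemmas C.1 and C.2 below provide an event $\mathcal E$, of probability tending to one, on which $K_n$ is finite and $C^4$ on $\Psi$. They give, for $\varepsilon>0$ and $\tau<3$,

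$$
\max_{|\alpha|\le2}\sup_\Psi|\partial^\alpha(K_n-K)|\le Cr+o_p(1),\qquad \|K_n\|_{C^3(\Psi)}=O_p(n^\varepsilon),\tag{A.1}
$$

$$
\max_{|\alpha|\le1}\sup_\Psi\mathbf E\Big[1_{\mathcal E}\big|\partial^\alpha(K_n+\mathbb P_n\mathfrak L-B/n)\big|\Big]\le C_\tau\big(r^\tau+\sqrt d/n\big).\tag{A.2}
$$

Under (D), the deterministic function $\bar K=\mathbf E[1_{\mathcal E}K_n]$ also satisfies, for some $\delta>0$,

$$
\sup_\Psi\operatorname{Var}(1_{\mathcal E}K_n)\le C_\varepsilon n^{-1+\varepsilon},\qquad \|K_n-\bar K\|_{C^2(\Psi)}=O_p(n^{-\delta}).\tag{A.3}
$$

Taking expectations by means of (A.2) and then using (A.3), we obtain under (D), for $|\alpha|\le1$ and nonrandom $\psi$,

$$
|\partial^\alpha(K_n-K-B/n)|\le Cr^{5/2}+o_p(1).\tag{A.4}
$$

We also use an interpolation inequality. On a fixed rectangle in $\mathbb R^q$, for all small $t>0$,

$$
\|f\|_{C^2}\le C\big(t^{-2-q/2}\|f\|_{L^2}+t\|f\|_{C^3}\big).\tag{A.5}
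$$

It follows by replacing $f$ with its quadratic Taylor polynomial on a cube of side $t$ and using the equivalence of norms on quadratic polynomials.

### A.1 Proof of Theorem 2.1

By Assumption 1(b), the eigenvalues of $V$ are bounded below. The derivatives of $K$ up to order three are bounded by Lemma C.1. Hence $\nabla^2K$ is uniformly positive definite on a ball $U\subset\Psi$ of fixed radius about $\psi_\circ$.

Choose $c_0$ small. By (A.1), with probability tending to one, $\nabla^2K_n$ has eigenvalues in $[c,C]$ on $U$, and $K_n\ge K_n(\psi_\circ)+c$ outside the concentric ball of half the radius. So $K_n$ has a unique minimizer $\hat\psi$, which lies in the smaller ball, and $K_n(\psi)-K_n(\hat\psi)\ge c|\psi-\hat\psi|^2$ on $\Psi$. With $D_n=\nabla K_n(\psi_\circ)$ we also have

$$
|\hat\psi-\psi_\circ|\le C|D_n|,\qquad c|D_n|^2\le K_n(\psi_\circ)-K_n(\hat\psi)\le C|D_n|^2.\tag{A.6}
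$$

By (A.1), $|D_n|\le Cr+o_p(1)$, and the bound on $\hat V-V$ follows.

Put $z=\sqrt n(\psi-\hat\psi)$. The quantities $n\{K_n(\psi)-K_n(\hat\psi)\}$ and $z'\hat Vz/2$ are both at least $c|z|^2$, and they differ by at most $C\|K_n\|_{C^3}|z|^3/\sqrt n$. We use $|e^{-a}-e^{-b}|\le|a-b|e^{-\min(a,b)}$ and Assumption 1(c) to get

$$
\int_{\mathbb R^q}\Big|1_\Psi(\psi)\frac{\pi(\psi)}{\pi(\hat\psi)}e^{-n\{K_n(\psi)-K_n(\hat\psi)\}}-e^{-z'\hat Vz/2}\Big|\,dz\le\frac{C(1+\|K_n\|_{C^3})}{\sqrt n}.\tag{A.7}
$$

Normalizing gives the total variation bound. If $r\to0$, then $\hat V-V\to0$ in probability, which gives (2.1). $\square$

### A.2 Proof of Theorem 2.2

By (A.2),

$$
D_n=-\mathbb P_n\nabla\mathfrak L(\cdot,\psi_\circ)+\nabla B(\psi_\circ)/n+O_p(r^\tau+\sqrt d/n).\tag{A.8}
$$

The first two terms are $O_p(n^{-1/2})$ and $O(d/n)$, and $\sqrt d/n=o(n^{-1/2})$. By (A.1) and (A.6),

$$
0=\nabla K_n(\hat\psi)=D_n+(V+o_p(1))(\hat\psi-\psi_\circ).
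$$

This proves the expansion. If $d=o(\sqrt n)$, then $r^{5/2}=o(n^{-1/2})$ because $\eta<1/10$. Hence (2.3) follows from (2.1). $\square$

### A.3 Proof of Corollary 2.1

At $\psi_\circ$ we have $\beta=0$ and $w=h=1$. Let $\partial$ be a first partial derivative at this point. Differentiating $P[wG]=e_0$ gives $\partial w=-G'\Omega^{-1}P\partial G$. Since $\Omega e_0=e_0$ for all $\psi$, we also have $\partial h=G'\Omega^{-1}P\partial G$. Thus $\partial(hw)=0$, and the second term of $B$ in (2.2) has derivative zero.

The first term equals $\frac12\operatorname{tr}(\Omega^{-1}W\Omega^{-1}S)-\frac12$, where $S=P[w^2GG']$. At $\psi_\circ$ we have $W=S=\Omega$, so its derivative is

$$
\tfrac12\operatorname{tr}\{\Omega^{-1}\partial(W+S-2\Omega)\}.
$$

This is zero because $hw+w^2-2w$ vanishes together with its derivative. So $\nabla B(\psi_\circ)=0$.

Let $\Gamma=P[\partial g/\partial\psi']$ and $\Sigma=P[gg']$ at $\psi_\circ$. The same identities give $\nabla\mathfrak L=-\Gamma'\Sigma^{-1}g$. Differentiating $Pw=1$ twice gives $V=P[\nabla w\nabla w']=\operatorname{Var}\nabla\mathfrak L$. If $d\le n^{2/3-\varepsilon}$, choose $\eta$ small and $\tau$ close to $3$, so that $r^\tau=o(n^{-1/2})$. Theorem 2.2, (2.1) and Lyapunov's central limit theorem finish the proof. $\square$

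### A.4 Proof of (2.4) and Proposition 2.1

In Example 1, $w$ and $h$ do not involve $Z$. The matrices $\Omega$ and $W$ are block diagonal, with identity blocks for $Z$. Each coordinate of $Z$ therefore adds $b=1+\frac12Pw^2-P[hw^2]$ to $B$. Direct calculation gives

$$
h=1-\sum_{k=1}^2s_k(Y_k-s_k)-\frac{t(Y_3-t)}{1-t^2},
$$

$$
Pw^2=e^{|s|^2}(1+t^2),\qquad P[hw^2]=e^{|s|^2}\{(1-|s|^2)(1+t^2)-t^2\}.
$$

This proves (2.4).

(a) The vectors $Z_1,\dots,Z_n$ are linearly independent almost surely, so no probability weights satisfy the restrictions.

(b) Let $Y$ and $U$ be independent and uniform on $\{-1,1\}$ and $\{1,\dots,d\}$. Put $g_k=\sqrt d\,(Y-\psi)1\{U=k\}$ for $|\psi|\le1/2$. Then $\lambda_k=\operatorname{artanh}(\psi)/\sqrt d$ and $K=-\frac12\log(1-\psi^2)$, and the assumptions hold. An observation that is alone in its cell must receive weight zero, for every $\psi$. The number $T$ of such observations satisfies

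$$
\mathbf ET=n(1-1/d)^{n-1}\to\infty,\qquad \mathbf E[T(T-1)]=n(n-1)(1-1/d)(1-2/d)^{n-2}\sim(\mathbf ET)^2.
$$

By Chebyshev's inequality, $T>0$ with probability tending to one.

(c) Apply (A.1)–(A.4) to the model with parameter $s\in[-2,2]^2$ and $t=0$. By rotation invariance, the law of $f(\phi)=K_n(\sin\phi,\cos\phi)$ does not depend on $\phi$. Let $\mu_n$ be its median. By (A.3), $\|f-\mu_n\|_{L^2[-1,1]}=O_p(n^{-1/2+\varepsilon})$. By (A.1) and (A.5), for some $\delta>0$,

$$
f'(0)=\partial_1K_n(0,1)=O_p(n^{-\delta}),\qquad f''(0)=\partial_1^2K_n(0,1)-\partial_2K_n(0,1)=O_p(n^{-\delta}).
$$

In the one-parameter model, (A.6) now gives $\hat\psi=O_p(n^{-\delta})$. Third derivatives are $O_p(n^\varepsilon)$, so $\hat V=\partial_2K_n(0,1)+o_p(1)$. At this point $\partial_2K=1$ and $\partial_2b=3e$, and (A.4) gives the bound on $\hat V$. Two normal laws whose variance ratio stays away from one stay apart in total variation. $\square$

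## B Proofs for Section 3.2

By (A.7), each model satisfies

$$
\log m=-n\log n-nK_n(\psi_\circ)+n\{K_n(\psi_\circ)-K_n(\hat\psi)\}-\frac q2\log n+O_p(1).\tag{B.1}
$$

By (A.6), the third term lies between $cn|D_n|^2$ and $Cn|D_n|^2$.

### B.1 Proof of Theorem 3.1

By (A.8), $n|D_n|^2=O_p(1+nr^4)$. By (A.2) and $P\mathfrak L=-K$,

$$
K_n(\psi_\circ)=K(\psi_\circ)+B(\psi_\circ)/n+O_p(n^{-1/2}+r^\tau).
$$

Insert these in (B.1). The selection statement follows because $|B|\le Cd\le Cnr^2$. $\square$

### B.2 Proof of Theorem 3.2

Tied models have the same value of $K_n(\psi_\circ)$. By (A.8),

$$
n|D_n|^2=O_p\big(1+|\nabla B(\psi_\circ)|^2/n+nr^{2\tau}\big).
$$

In the first case this is $o_p(\log n)$, on taking $\tau=5/2$. In the second it is $O_p(1)$, by the proof of Corollary 2.1. Now use (B.1). $\square$

### B.3 Proof of Proposition 3.1

(a) Take $\Psi=[-1/2,1/2]$. Let $M_1$ have $s=(1,0)$ and $t=\psi$. Let $M_2$ have $s=(\psi,0)$, with $t>0$ fixed by $-\log(1-t^2)=1+\kappa$. Both pseudo-true values are zero, with $K^1=1/2$ and $K^2=(1+\kappa)/2$. The corresponding values of $b$ are $1+e/2>2$ and $(1+t^2)/2<1$.

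The constants in the assumptions are uniform in small $\kappa$. By (A.4), $|D_n|\le C\kappa+o_p(1)$ in both models. Then (A.4) and (B.1) give

$$
n^{-1}(\log m_2-\log m_1)\ge\kappa/2-C\kappa^{5/4}+o_p(1),
$$

and the deterministic part is positive for small $\kappa$.

(b) The larger model has parameter $(s_2,t)\in[-1,1]\times[1/4,3/4]$, with $s_1=7/6-t$. The smaller fixes $t=1/2$. Both attain their minimum divergence at $(0,1/2)$, so they are tied.

In the larger model $\nabla b\ne0$ there, so (A.8) gives $n|D_n|^2\ge cd^2/n$ with probability tending to one. In the smaller model $\nabla b=0$, so $n|D_n|^2=O_p(1+nr^5)=o_p(d^2/n)$. Since $d^2/(n\log n)\to\infty$, (B.1) proves the claim. $\square$

## C Technical Lemmas

Write $Y=O_m(a)$ if $(\mathbf E[1_{\mathcal E}|Y|^p])^{1/p}\le C_pa$ for every $p\ge1$, uniformly in $n$, $\psi$ and all indices of observations. Write $Y\prec a$ if $Y=O_m(n^\varepsilon a)$ for every $\varepsilon>0$. These bounds multiply, by Hölder's inequality. If $f_j=O_m(a)$, then $\|f\|_n:=(\mathbb P_nf^2)^{1/2}=O_m(a)$ and $\max_j|f_j|\prec a$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$.

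Let $N^2=\max_{|\alpha|\le4}\|\mathbb P_n[\partial^\alpha G\,\partial^\alpha G']\|$. For any array $f$ and vector $y$,

$$
|\mathbb P_n[f\,\partial^\alpha G]|\le N\|f\|_n,\qquad \|y'\partial^\alpha G\|_n\le N|y|.\tag{C.1}
$$

Finally, put $u=\hat\beta-\beta$.

**Lemma C.1.** *Under Assumptions 1 and 2, if $r^2\le c_0$ with $c_0$ small, there is an event $\mathcal E$ of probability tending to one on which $\hat\beta$ exists and is $C^4$ on $\Psi$. Moreover:*

*(i) $\beta$ and $K$ have bounded derivatives up to order four. The matrices $\Omega^{-1}$, $W$ and their first derivatives have bounded norms. The functions $w$, $\log w$, $h$ and their first derivatives have bounded moments of every order.*

*(ii) If $R$ is $wG$, $(hw-1)G$ or a first derivative of either, then $\|P[RR']\|\le C$, $P|R|^4\le Cd^2$ and $|(\mathbb P_n-P)R|=O_m(r)$.*

*(iii) $N$ and $\hat w_j$ are $O_m(1)$. If $y$ is $u$ or a first derivative of $u$, then $|y|$ and $y'\partial^\alpha G_j$ are $O_m(r)$.*

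*(iv) Let $y$ be as in (iii), and let $f$ be $w$, $hw$ or a first derivative of either. For $|\alpha_1|,|\alpha_2|\le1$ and $\varepsilon>0$,*

$$
\big|\{(\mathbb P_n-P)[f\,\partial^{\alpha_1}G\,\partial^{\alpha_2}G']\}\,y\big|=O_m(r^{2-\varepsilon}).
$$

*(v) (A.1) holds, and under (D) so does (A.3).*

Besides the inequalities of Bernstein, Rosenthal and Burkholder, we use three standard facts. For the last two see Boucheron, Lugosi and Massart (2013).

- Sobolev's inequality: for $p>q$, $\sup_\Psi|f|^p\le C_p\int_\Psi(|f|^p+|\nabla f|^p)$.
- Over a class of sets of VC dimension $v$, $\sup|\mathbb P_n-P|\le C\sqrt{v/n}+t$ with probability at least $1-e^{-2nt^2}$.
- The Efron–Stein inequality: $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_{(i)})^2$ whenever $Y_{(i)}$ does not depend on $X_i$.

### C.1 Proof of Lemma C.1 under (D)

Let $b(\psi)$ be a smooth curve in $\mathbb R^{d+1}$. We call $(\partial^{\alpha_1}b)'\partial^{\alpha_2}G$, with $|\alpha_2|\le4$, a *scalar of $b$ of order $|\alpha_1|$*. For $1\le|\alpha|\le4$,

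$$
\partial^\alpha[e^{b'G}G]=e^{b'G}GG'\partial^\alpha b+T_\alpha[b].\tag{C.2}
$$

Here $T_\alpha[b]$ is a sum of boundedly many terms. Each is a product of $e^{b'G}$, some scalars of order less than $|\alpha|$, and one vector $\partial^{\alpha_2}G$.

**Step 1: population bounds and the event $\mathcal E$.** Since $|Pg|\le C$ and $\operatorname{Var}g$ is bounded below, $P[GG']$ is bounded below and $|\beta|\le C$. The Paley–Zygmund and Chebyshev inequalities give positive constants $a_1,a_2,p_0$ with

$$
P(|y'G|\ge a_1,\ b'G\ge-a_2)\ge2p_0\qquad\text{for }|y|=1,\ |b|\le\sup_\Psi|\beta|+1.\tag{C.3}
$$

Thus $\Omega$ has eigenvalues in $[c,C]$. The moment bounds justify differentiation under $P$. The implicit function theorem and (C.2) give $\Omega\,\partial^\alpha\beta=-PT_\alpha[\beta]$. Induction and Hölder's inequality prove (i) and the moment bounds in (ii).

Next let $R_i\in\mathbb R^{d+1}$ be i.i.d. and centered, with $y'R_i$ bounded in every $L^p$ uniformly over unit $y$. Rosenthal's inequality, applied to each coordinate, gives $|\bar R|=O_m(r)$. This completes (ii). We also need a bound with a fixed constant. Write

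$$
n^2|\bar R|^2=\sum_i|R_i|^2+2\sum_iR_i'\sum_{j<i}R_j .
$$

In every $L^p$, the first sum deviates from its mean by $O(d\sqrt n)$. The second is a martingale and is $O(n\sqrt d)$ by Burkholder's inequality. Hence, outside a negligible event,

$$
|\bar R|\le Cr+n^{-1/3}.\tag{C.4}
$$

If $|f|\le t$, Bernstein's inequality on nets of the unit sphere gives

$$
\|(\mathbb P_n-P)[f\,\partial^{\alpha_1}G\,\partial^{\alpha_2}G']\|=O_m(tr).\tag{C.5}
$$

In particular $N=O_m(1)$. We also have $|\partial^\alpha G_j|=O_m(\sqrt d)$. None of these bounds needs the indicator of $\mathcal E$.

For a set $I$ of at most eight indices, put

$$
\mathbb P_n^If=\frac1n\sum_{j\notin I}f(X_j),\qquad F^I(b)=\mathbb P_n^Ie^{b'G}-b'e_0,\qquad \xi^I=\mathbb P_n^I[wG]-e_0 .
$$

Let $\mathcal E^I$ be the event that, for all $\psi$, $|\xi^I|\le c_1/4$ and the Hessian of $F^I$ has eigenvalues at least $c_1$ on $\{|b-\beta|\le1\}$. Let $\mathcal E=\bigcap_I\mathcal E^I$.

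For suitable $c_1$ and small $c_0$, the complement of $\mathcal E$ is negligible. To see this, note that at fixed $\psi$ the sets in (C.3) form a class of VC dimension at most $Cd$. Outside a negligible event, each therefore contains at least $p_0n+8$ observations. This bounds the Hessian, while (C.4) bounds $\xi^I$. A union bound extends both to an $n^{-2}$-net of $\Psi$. They extend to all of $\Psi$ because, by Sobolev's inequality, $\max_j\sup_\Psi(|\nabla G_j|+|\nabla(w_jG_j)|)\le n$ outside a negligible event.

On $\mathcal E^I$, the convex function $F^I$ has a unique minimizer $\hat\beta^I$, which is $C^4$ in $\psi$, and

$$
|\hat\beta^I-\beta|\le|\xi^I|/c_1\le1/4.\tag{C.6}
$$

Put $\hat w^I=\exp(G'\hat\beta^I)$ and $H^I=\mathbb P_n^I[\hat w^IGG']$. Then $\|(H^I)^{-1}\|\le1/c_1$, and

$$
H^I\partial^\alpha\hat\beta^I=-\mathbb P_n^IT_\alpha[\hat\beta^I].\tag{C.7}
$$

Set $\hat\beta^I$ and $(H^I)^{-1}$ to zero off $\mathcal E^I$. They then depend only on the observations outside $I$.

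The phrase *by independence* below refers to the following fact. If $y$ does not depend on $X_j$ and $|y|=O_m(a)$, then $y'\partial^\alpha G_j=O_m(a)$. This follows by applying (D) conditionally to $y/|y|$ and using Hölder's inequality.

**Step 2: removing one observation.** Let $|I|\le7$, $i\notin I$, $J=I\cup\{i\}$ and $\Delta=\hat\beta^I-\hat\beta^J$. The gradient of $F^J$ at $\hat\beta^I$ is $-\hat w_i^IG_i/n$. Strong convexity gives $c_1|\Delta|^2\le-\hat w^I_i\Delta'G_i/n$. Hence $\Delta'G_i\le0$, and

$$
\hat w_i^I\le\exp(G_i'\hat\beta^J)=O_m(1),\qquad|\Delta|=O_m(n^{-1/2}).\tag{C.8}
$$

The first bound uses that $\hat\beta^J$ is bounded and does not depend on $X_i$. By independence and (C.8), all weights and all scalars of order zero of $\hat\beta^I$ are $O_m(1)$ at every observation.

Now let $|I|\le6$ and put $\tilde\Delta=-n^{-1}\hat w_i^I(H^J)^{-1}G_i$. For $j\notin J$, the vector $(H^J)^{-1}\partial^\alpha G_j$ does not depend on $X_i$, so $\tilde\Delta'\partial^\alpha G_j=O_m(n^{-1/2})$. Outside a negligible event, $|\tilde\Delta|\le1/2$ and $\max_{j\notin J}|\tilde\Delta'G_j|\le1$. The gradients of $F^J$ at $\hat\beta^J+\tilde\Delta$ and at $\hat\beta^I$ then differ by

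$$
\mathbb P_n^J\big[\hat w^J(e^{\tilde\Delta'G}-1-\tilde\Delta'G)G\big],
$$

which is $O_m(1/n)$ by (C.1). Both points lie in the ball of strong convexity. The negligible event is harmless because $|\Delta-\tilde\Delta|=O_m(1)$. Therefore

$$
|\Delta-\tilde\Delta|=O_m(1/n),\qquad \Delta'\partial^\alpha G_j=O_m(n^{-1/2})\quad(j\notin J).\tag{C.9}
$$

**Step 3: derivatives, up to factors $n^\varepsilon$.** We show by induction on $k=|\alpha|\le4$ that

- $|\partial^\alpha\hat\beta^I|\prec1$ for $|I|\le8-k$;
- $|\partial^\alpha\Delta|\prec n^{-1/2}$ for $|I|\le7-k$;
- the scalars of $\hat\beta^I$ of order $k$ are $\prec1$ at every observation, for $|I|\le7-k$.

The case $k=0$ has been proved. For $k\ge1$, the first claim follows from (C.7), (C.1) and the induction hypothesis. For the second, subtract the two versions of (C.7):

$$
\begin{aligned}
-H^I\partial^\alpha\Delta={}&n^{-1}\big\{T_\alpha[\hat\beta^I](X_i)+\hat w_i^IG_iG_i'\partial^\alpha\hat\beta^J\big\}+\mathbb P_n^J\big(T_\alpha[\hat\beta^I]-T_\alpha[\hat\beta^J]\big)\\
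&+\mathbb P_n^J\big[(\hat w^I-\hat w^J)(G'\partial^\alpha\hat\beta^J)G\big].
\end{aligned}\tag{C.10}
$$

The first term is $\prec\sqrt d/n$, by independence.

In the second term, each difference of coefficients is at most a factor $\prec1$ times a sum of absolute differences of scalars of lower order. Here we use $|e^a-e^b|\le(e^a+e^b)|a-b|$. Those differences have $\|\cdot\|_n$-norm $\prec n^{-1/2}$, by (C.1) and the induction hypothesis.

In the third term, $\max_{j\notin J}|\hat w_j^I-\hat w_j^J|\prec n^{-1/2}$ by (C.9), and $\|G'\partial^\alpha\hat\beta^J\|_n\prec1$.

With (C.1), this proves the second claim. The third holds at $j\in I$ by independence. At $j\notin I$, write $\hat\beta^I=\hat\beta^{I\cup\{j\}}+\Delta$ and use the first two claims.

Since $K_n=-\hat\beta'\mathbb P_nG$, we get $\partial^\alpha K_n\prec1$ for $|\alpha|\le4$. Sobolev's inequality gives

$$
\|K_n\|_{C^3(\Psi)}\prec1.\tag{C.11}
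$$

**Step 4: removing the factor $n^\varepsilon$ at order one.** Take $I=\emptyset$, $J=\{i\}$ and $|\alpha|=1$. We claim that

$$
|\partial^\alpha\Delta|=O_m(n^{-1/2}).\tag{C.12}
$$

Put $y_j=G_j'\partial^\alpha\hat\beta^J$. By Step 2, the right side of (C.7) for the set $J$ is $O_m(1)$. Hence

$$
|\partial^\alpha\hat\beta^J|=O_m(1),\qquad \mathbb P_n^J[\hat w^Jy^2]=(\partial^\alpha\hat\beta^J)'H^J\partial^\alpha\hat\beta^J=O_m(1).
$$

The first two terms of (C.10) are now $O_m(n^{-1/2})$, by independence and (C.9).

For the third term, write $H=H^\emptyset$. The Cauchy–Schwarz inequality gives, for any array $z$,

$$
|H^{-1}\mathbb P_n^J[\hat wzG]|^2\le C\,\mathbb P_n^J[\hat wz^2].
$$

Take $z=(1-e^{-\Delta'G})y$. We may assume $\max_{j\ne i}|\Delta'G_j|\le1$, since the complement is negligible and Step 3 controls all moments on it. The right side is then at most $C\,\mathbb P_n^J[\hat w^Jy^2(\Delta'G)^2]$. By Step 3, (C.1) and (C.9), the contribution of $\Delta-\tilde\Delta$ is $\prec n^{-2}$. The contribution of $\tilde\Delta$ is a constant times

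$$
n^{-2}\hat w_i^2\,G_i'UG_i,\qquad U=(H^J)^{-1}\mathbb P_n^J[\hat w^Jy^2GG'](H^J)^{-1}.
$$

The matrix $U$ is positive semidefinite and does not depend on $X_i$. Because $\max_j|G_j|^2\le nN^2$, its trace is $O_m(n)$. The ratio $G_i'UG_i/\operatorname{tr}U$ is a convex combination of squared projections of $G_i$ on unit vectors, so it is $O_m(1)$. The displayed quantity is therefore $O_m(1/n)$, which proves (C.12).

**Step 5: comparison with the population.** Put $u^I=\hat\beta^I-\beta$. By (C.6), $|u^I|=O_m(r)$. For $|I|\le1$, the scalars of $u^I$ of order zero are $O_m(r)$. To see this, remove observation $j$, use independence, and note that $|\Delta|\,|\partial^\alpha G_j|=O_m(\sqrt{d/n})$.

From (C.2) and (C.7),

$$
-H^I\partial^\alpha u^I=\partial^\alpha\xi^I+\mathbb P_n^I\big(T_\alpha[\hat\beta^I]-T_\alpha[\beta]\big)+\mathbb P_n^I\big[(\hat w^I-w)(G'\partial^\alpha\beta)G\big].\tag{C.13}
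$$

Since $P[wG]=e_0$ for all $\psi$, we have $|\partial^\alpha\xi^I|=O_m(r)$. For $|\alpha|=1$ and $|I|\le1$, (C.13) and (C.1) give $|\partial^\alpha u^I|=O_m(r)$. Removing observation $j$ and using (C.12), we find that the scalars of $u$ of order one are $O_m(r)$. This proves (iii).

Applying (C.13) once more, with $I=\emptyset$ and $|\alpha|=2$, gives $|\partial^\alpha u|=O_m(r)$. As $|(\mathbb P_n-P)\partial^\alpha G|=O_m(r)$, we conclude that

$$
\partial^\alpha(K_n-K)=O_m(r)\qquad(|\alpha|\le2).\tag{C.14}
$$

For (iv), split $f$ at the level $t=r^{-\varepsilon}$. The bounded part contributes $O_m(r^{2-\varepsilon})$ by (C.5). The other part is at most $r|f|^{1+1/\varepsilon}$ in absolute value. It contributes $O_m(r^2)$, by (C.1) and (iii) for the sample mean and by Hölder's inequality for the expectation.

**Step 6: uniformity in $\psi$.** Let $J=\{i\}$ and $K_n^J=-(\hat\beta^J)'\mathbb P_n^JG$. On $\mathcal E$,

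$$
K_n-K_n^J=-\tilde\Delta'\mathbb P_n^JG-(\Delta-\tilde\Delta)'\mathbb P_n^JG-\hat\beta'G_i/n=O_m(1/n).
$$

For the first term we used that $(H^J)^{-1}\mathbb P_n^JG$ is $O_m(1)$ and does not depend on $X_i$. Off $\mathcal E$, $|K_n^J|\le CN$, and this event is negligible. The Efron–Stein inequality gives the variance bound in (A.3).

Integrate this bound over $\Psi$. Then apply (A.5) to $1_{\mathcal E}K_n-\bar K$, using (C.11) and taking for $t$ a small negative power of $n$. This gives the second part of (A.3). Taking expectations in (C.14) gives $\|\bar K-K\|_{C^2}\le Cr+o(1)$. Together with (C.11), this proves (A.1). $\square$

### C.2 Proof of Lemma C.1 under (L)

Each point lies in boundedly many of the $S_k$. We may set $\bar\rho=1$ off their union, so that $\bar\rho$ has bounded exponential moments. Put $\tilde g=g/\sqrt d$, $l(\psi)=\sqrt d\,\lambda(\psi)$, and

$$
\Phi(l,\psi)=d\,P[e^{l'\tilde g}\tilde g],\qquad\Phi_n(l,\psi)=d\,\mathbb P_n[e^{l'\tilde g}\tilde g].
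$$

Give $\mathbb R^d$ the maximum norm, both as domain and as range. Since $|l'\partial^\alpha\tilde g|\le C|l|_\infty\bar\rho$, the derivatives of $\Phi$ up to order four are bounded when $|l|_\infty$ is bounded.

**The population problem.** For $f\ge0$,

$$
P[f(y'\partial^\alpha g)^2]\le Cd\sum_ky_k^2\,P[f\bar\rho^21_{S_k}],\tag{C.15}
$$

and the same holds for $\mathbb P_n$. This bounds the Jacobian $\Sigma=P[e^{l'\tilde g}gg']$ of $\Phi$ from above. With $f=1\{\bar\rho>t\}$ it also gives $y'\Sigma y\ge e^{-Ct}(c-C/t)|y|^2$. So the eigenvalues of $\Sigma$ lie in a fixed interval $[c,C]$.

Expand $\Sigma^{-1}=C^{-1}\sum_{k\ge0}(\mathrm{Id}-\Sigma/C)^k$. The $k$-th power has entries at most $(1-c/C)^k$ in absolute value. By the lattice condition, the number of its nonzero entries per row grows polynomially in $k$. Hence $\Sigma^{-1}$ is bounded as an operator for the maximum norm.

Implicit differentiation now bounds the derivatives of $l(\psi)$ in that norm. Moreover,

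$$
h=1+(Pe^{\lambda'g})\,\tilde g'\Sigma^{-1}(d\,P\tilde g).
$$

So $w$, $\log w$, $h$ and their derivatives are bounded by $Ce^{C\bar\rho}$. With (C.15), this gives (i) and the moment bounds in (ii). Because $d\le n$, Rosenthal's inequality shows that each coordinate of $(\mathbb P_n-P)R$ is $O_m(n^{-1/2})$. This completes (ii).

**The event $\mathcal E$.** Suppose $|f_\psi|+|\nabla f_\psi|\le Ce^{C\bar\rho}1_{S_k}$. Then

$$
\sup_\Psi d\,|(\mathbb P_n-P)f_\psi|\le Cr\tag{C.16}
$$

with probability $1-O(n^{-2})$. On an $n^{-1}$-net this follows from Bernstein's inequality if $\bar\rho$ is bounded. Otherwise it follows from Rosenthal's inequality, which bounds every $L^p$ norm by $C_p\sqrt{d/n}=C_pn^{-\eta/2}r$. The same bound for the envelope controls the error between net points. The analogous statement without the indicator and the factor $d$ is proved in the same way.

Let $\mathcal E$ be the event that these bounds hold for the following $O(d)$ functions, with $l=l(\psi)$:

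- the envelopes $e^{C\bar\rho}1_{S_k}$, for a sufficiently large $C$;
- the derivatives of order at most two of $\tilde g_k$, $e^{l'\tilde g}\tilde g_k$ and $w$;
- the nonzero products $e^{l'\tilde g}\tilde g_k\tilde g_{k'}$.

Its probability tends to one.

**The sample problem.** On $\mathcal E$, the map $\Phi_n$ has bounded derivatives up to order four near $l(\psi)$. At $l(\psi)$ it is $O(r)$, and its Jacobian is within $O(r)$ of $\Sigma$. For small $c_0$, the map $l\mapsto l-\Sigma^{-1}\Phi_n(l,\psi)$, with $\Sigma$ evaluated at $l(\psi)$, is therefore a contraction of a ball of radius $Cr$ about $l(\psi)$.

At its fixed point $\hat l(\psi)$ the Jacobian of $\Phi_n$ has a bounded inverse. By convexity, $\hat l/\sqrt d$ is the unique sample multiplier. By implicit differentiation, $\hat l$ has bounded derivatives up to order four. Furthermore,

$$
\hat l(\psi)-l(\psi)=-\bar\Sigma(\psi)^{-1}\Phi_n(l(\psi),\psi),
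$$

where $\bar\Sigma$ is the average Jacobian of $\Phi_n$ on the segment between the two points. Its inverse and its first two derivatives are bounded. So (C.16) gives $|\partial^\alpha(\hat l-l)|_\infty\le Cr$ for $|\alpha|\le2$.

The remaining coordinate of $u$ is $-\log\mathbb P_n[we^{(\hat l-l)'\tilde g}]$, which is also $O(r)$ with its first two derivatives. Thus on $\mathcal E$, uniformly in $\psi$ and for $|\alpha|\le2$,

$$
|\partial^\alpha u|\le Cr,\qquad|(\partial^\alpha u)'\partial^{\alpha_2}G_j|\le Cr\bar\rho(X_j),\qquad\hat w_j\le Ce^{C\bar\rho(X_j)}.
$$

Also $N\le C$ by (C.15), and $|(\mathbb P_n-P)\partial^\alpha G|\le Cr$ by (C.16). This proves (iii) and (v).

For (iv), the block of the matrix that corresponds to $g$ has boundedly many nonzero entries in each row and column. Their maximum is $O_m(r)$, by Bernstein's or Rosenthal's inequality. The remaining row and column have Euclidean norm $O_m(r)$, as in (ii). So the matrix has norm $O_m(r)$, and (iv) follows. $\square$

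The bounds on $\Phi$ and $\Sigma^{-1}$ hold at every bounded $l$, without the assumption on $\lambda$. In Section 4.2, give each B-spline the coefficient obtained by evaluating the continuous conditional multiplier at a point of its support. The resulting spline converges uniformly to that multiplier as $d\to\infty$, so $\Phi$ tends to zero uniformly at these coefficients. The same contraction then gives a root of $\Phi$ with bounded maximum norm, as claimed there.

### C.3 A second-order expansion

**Lemma C.2.** *Under the conditions of Lemma C.1, $|B|+|\nabla B|\le Cd$ and (A.2) holds.*

*Proof.* The first claim follows from (i) and (ii). For the second, put

$$
\nu=u'G,\qquad \xi=\mathbb P_n[wG]-e_0,\qquad \zeta=\mathbb P_n[(hw-1)G].
$$

Both $\xi$ and $\zeta$ have mean zero for every $\psi$. The first-order condition for $\hat\beta$ is $\xi=-\mathbb P_n[w(e^\nu-1)G]$, that is,

$$
\Omega u+\xi=-\{(\mathbb P_n-P)[wGG']\}u-\mathbb P_n[w(e^\nu-1-\nu)G].\tag{C.17}
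$$

Multiplying the first-order condition by $(\Omega^{-1}PG)'$ gives $1-\mathbb P_n[hw]=\mathbb P_n[hw(e^\nu-1)]$. Since $K_n=-\mathbb P_n\log w-\mathbb P_n\nu$, we obtain the exact identity

$$
K_n+\mathbb P_n\mathfrak L=u'\zeta+\mathbb P_n[hw(e^\nu-1-\nu)].\tag{C.18}
$$

By (iii), $\nu_j$ and $\nabla\nu_j$ are $O_m(r)$. Multiplied by $w$, the Taylor remainder of $e^\nu$ that begins with the term of degree $k$ is at most $(w+\hat w)|\nu|^k$ in absolute value. Together with (iv) and (C.1), this shows that the right side of (C.17) and its gradient are $O_m(r^{2-\varepsilon})$. In the same way, the last term of (C.18) equals $\frac12u'Wu+O_m(r^{3-\varepsilon})$, and the gradient of the error obeys the same bound. Consequently,

$$
K_n+\mathbb P_n\mathfrak L=Q+O_m(r^{3-\varepsilon}),\qquad Q=\tfrac12\xi'\Omega^{-1}W\Omega^{-1}\xi-\zeta'\Omega^{-1}\xi,
$$

again with the same bound for the gradient of the error.

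By (2.2), $\mathbf EQ=B/n$. The variable $Q$ and its first derivatives are sums of boundedly many inner products $\bar R'\bar S$ of sample means of centered vectors that satisfy the moment bounds in (ii). Separating diagonal from off-diagonal terms gives

$$
\operatorname{Var}(\bar R'\bar S)\le C(d^2/n^3+d/n^2)\le Cd/n^2.
$$

This proves (A.2) with $\tau=3-\varepsilon$. $\square$
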